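# The optimal radius in Ricceri's saddle point theorem and the duality gap beyond it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ricceri proved that a function $J(x,y)$, concave in $y$, whose $x$-derivative is $L$-Lipschitzian and has norm at least $\delta$ at the origin, has a saddle point on each Hilbert ball of radius $r\le\delta/(2L)$. We find the exact range of radii in every Banach space, assuming only quasi-concavity in $y$ and using no compactness for the minimax equality. In $L^p$, $1<p\le 2$, for example, it is $r\le\frac{p-1}{p}\frac{\delta}{L}$. We then go past this threshold. In Hilbert spaces, the largest possible duality gap is, for every $r$, exactly
$$\frac{(2Lr-\delta)_+^2}{4L}-\frac{(Lr-\delta)_+^2}{2L}\,.$$
For an arbitrary Banach space and an arbitrary modulus of continuity of the derivative, we determine the largest gap on small balls up to absolute constants.

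&nbsp;

Throughout, $X$ is a real Banach space of dimension at least $2$, and $B_r$, $S_r$ are its closed ball and sphere of centre $0$ and radius $r$. We write
$$\Delta(\varepsilon)=\inf\left\{1-\tfrac12\|x+z\| : x,z\in B_1,\ \|x-z\|\ge\varepsilon\right\},\qquad \kappa=\limsup_{\varepsilon\to0^+}\frac{8\Delta(\varepsilon)}{\varepsilon^2}\,.$$
Shortening a chord about its midpoint shows that one may require $\|x-z\|=\varepsilon$. One always has $\Delta(\varepsilon)\le1-\sqrt{1-\varepsilon^2/4}\le\varepsilon^2/4$, so $0\le\kappa\le1$. In Hilbert spaces $\kappa=1$. In $L^p$, $1<p<\infty$, $\Delta(\varepsilon)$ has the order $\varepsilon^{\max\{p,2\}}$, and $\kappa=p-1$ if $p\le2$. For these facts see [7], §1.e. A real function is *sup-compact* if its upper level sets are compact.

Our main result is the following.

**THEOREM 1.** - *Assume $\kappa>0$. Let $Y$ be a non-empty convex set in a Hausdorff real topological vector space, let $r>0$, and let $J:B_r\times Y\to\mathbf R$ be such that:*

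*$(a_1)$ each $J(\cdot,y)$ is $C^1$ and its derivative is Lipschitzian with a constant $L(y)$, where $L(\cdot)$ is bounded on the convex hull of each finite subset of $Y$;*

*$(a_2)$ each $J(x,\cdot)$ is upper semicontinuous and quasi-concave;*

*$(a_3)$ $\inf_{y\in Y}\|J'_x(0,y)\|>0$, and $rL(y)\le\frac{\kappa}{1+\kappa}\|J'_x(0,y)\|$ for all $y\in Y$.*

*Then
$$\sup_Y\inf_{B_r}J=\inf_{B_r}\sup_YJ\,.$$
If this value is finite, the function $\sup_{y\in Y}J(\cdot,y)$ has a unique global minimum $x^*$, which lies in $S_r$ and is the strong limit of every minimizing sequence. If $J(x_0,\cdot)$ is sup-compact for some $x_0\in B_r$, the value is finite and there is $y^*\in Y$ such that
$$J(x^*,y)\le J(x^*,y^*)<J(x,y^*)$$
for all $x\in B_r\setminus\{x^*\}$, $y\in Y$.*

PROOF. Steps 1 and 2 will be needed again, so we carry them out in a wider setting, with no assumption on $\kappa$.

A *modulus* is a non-zero, continuous, concave, non-decreasing function $\omega:[0,+\infty[\to[0,+\infty[$ with $\omega(0)=0$. Put $\Omega(t)=\int_0^t\omega$. We call $J:B_r\times Y\to\mathbf R$ *$\omega$-admissible* if it satisfies $(a_2)$, if $J(x_0,\cdot)$ is sup-compact for some $x_0\in B_r$, and if each $J(\cdot,y)$ is $C^1$ with
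$$\|J'_x(x,y)-J'_x(z,y)\|\le\omega(\|x-z\|)\,.$$
Set
$$G(x)=\sup_{y\in Y}J(x,y),\qquad D(x,t)=\{z\in B_r:\|z-x\|\le t\}\,.$$
The function $G$ is lower semicontinuous and bounded below, and may take the value $+\infty$.

All measures below are finitely supported probability measures on $B_r$. If $\mu$ is one of them, $\bar\mu$ is its barycentre and $V(\mu)=\int\Omega(\|x-\bar\mu\|)\,d\mu(x)$. Integrating Taylor's inequality at $\bar\mu$ gives
$$J(\bar\mu,y)\le\int J(x,y)\,d\mu(x)+V(\mu)\,.\tag{1}$$

**Step 1.** *Let $J$ be $\omega$-admissible, $\emptyset\ne C\subseteq B_r$, $\alpha>\sup_Y\inf_CJ$ and $\varepsilon>0$. Then there is $\mu$ such that*
$$\mu(C)\ge1-\varepsilon,\qquad G(\bar\mu)\le\alpha+V(\mu)\,.\tag{2}$$

Fix $N>0$ and let $U_0=\{y:J(x_0,y)<\alpha-N\}$. Since $Y\setminus U_0$ is compact, there are $x_1,\dots,x_n\in C$ such that $U_0$ and the open sets $U_i=\{y:J(x_i,y)<\alpha\}$ cover $Y$. Regard each point $\mu=(\mu_0,\dots,\mu_n)$ of the standard simplex $\Sigma$ as a measure on $x_0,\dots,x_n$, and put
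$$H(\mu)=\alpha-N\mu_0+V(\mu)\,.$$

Suppose that $G(\bar\mu)>H(\mu)$ for all $\mu\in\Sigma$. Then finitely many open sets $\{\mu:J(\bar\mu,y_j)>H(\mu)\}$ cover $\Sigma$. Take a partition of unity $(\varphi_j)$ subordinate to them and put $y(\mu)=\sum_j\varphi_j(\mu)y_j$. By quasi-concavity,
$$J(\bar\mu,y(\mu))>H(\mu)\quad\text{for all }\mu\in\Sigma\,.$$
On the compact set $\mathrm{conv}\{y_j\}$, take a partition of unity $\pi=(\pi_0,\dots,\pi_n)$ subordinate to $(U_i)$. By Brouwer's theorem, $\mu=\pi(y(\mu))$ for some $\mu\in\Sigma$. Then $y(\mu)\in U_i$ whenever $\mu_i>0$, and (1) gives $J(\bar\mu,y(\mu))<H(\mu)$, a contradiction.

So $G(\bar\mu)\le H(\mu)$ for some $\mu$. In particular $N\mu_0\le\alpha+\Omega(2r)-\inf G$, and (2) follows if $N$ is large.

Take now $C=D(x,\tau)$, where $0<\tau<t$. For small $\varepsilon$ we have $\|\bar\mu-x\|\le\tau+2r\varepsilon\le t$ and $V(\mu)\le\Omega(2t)+\varepsilon\Omega(2r)$. Hence
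$$\inf_{D(x,t)}G\le\sup_Y\inf_{D(x,\tau)}J+\Omega(2t)\,.\tag{3}$$

**Step 2.** *Let $J$ be $\omega$-admissible, with $\|J'_x(0,y)\|\ge\delta$ for all $y$, and put $\psi=(\delta-\omega)_+$. If $\|x\|\le s\le r$, then*
$$\inf_{D(x,r-s)}G\le G(x)-\int_s^r\psi\,.\tag{4}$$

Let $\|z\|<r$, $G(z)<+\infty$ and $0<\tau<t<r-\|z\|$. Since $\|J'_x(z,y)\|\ge\psi(\|z\|)$, we have
$$\inf_{D(z,\tau)}J(\cdot,y)\le G(z)-\tau\psi(\|z\|)+\Omega(t)$$
for all $y$. Applying (3) and letting $\tau\to t$, we get
$$\inf_{D(z,t)}G\le G(z)-t\psi(\|z\|)+o(t)\qquad(t\to0^+)\,.\tag{5}$$

To prove (4), we may assume $G(x)<+\infty$, $s<r$ and $\psi(s)>0$. Fix $r'\in\,]s,r]$ with $\psi(r')>0$, $\theta\in\,]0,1[$ and $0<\varepsilon<(1-\theta)\psi(r')$. On $D(x,r'-s)$ consider
$$F(z)=G(z)+\theta\int_s^{s+\|z-x\|}\psi\,.$$
Ekeland's principle ([6]) gives a point $z$ with $F(z)\le F(x)$ and $F(z)\le F(u)+\varepsilon\|u-z\|$ for all $u\in D(x,r'-s)$.

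Put $\sigma=s+\|z-x\|$, so that $\sigma\ge\|z\|$. If $\sigma<r'$, then for $u$ near $z$
$$G(z)-G(u)\le(\varepsilon+\theta\psi(\sigma))\|u-z\|\,.$$
This contradicts (5), because $\varepsilon+\theta\psi(\sigma)<\psi(\sigma)\le\psi(\|z\|)$. Thus $\sigma=r'$ and $G(z)\le G(x)-\theta\int_s^{r'}\psi$. Letting $\theta\to1$ and $r'\to\sup\{t\le r:\psi(t)>0\}$, we obtain (4).

From now on we are in the setting of the theorem. By scaling, we assume $r=1$.

**Step 3.** *There are $h_0\in\,]0,\frac14]$ and $c_0>0$ such that*
$$\frac{\Delta(\varepsilon)}{\kappa}+\frac{\Delta(\varepsilon)^2}{2}\ge\frac{\varepsilon^2}{8}+2c_0\varepsilon^4\qquad(0<\varepsilon\le h_0)\,.\tag{6}$$

Let $x_+,x_-$ lie in the open unit ball, with $\|x_+-x_-\|=2l$ and $l>0$ small. Write $x_\pm=m\pm lv$. Choose $v^*\in X^*$ with $\|v^*\|=v^*(v)=1$, and put $a=v^*(m)\in[-1,1]$ and $w=m-av$. For $|s|\le l$, define
$$g(s)=(l^2-s^2)\left[\frac\kappa2+\frac{\kappa^2a}{6}s+\frac{\kappa^2}{24}s^2+\left(\frac{13\kappa^2}{48}-\frac{\kappa^3a^2}{12}\right)l^2\right].$$
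In this step, the constants in $O(\cdot)$ depend only on $\kappa$. We have
$$g'=-\kappa s+\frac{\kappa^2a}{6}(l^2-3s^2)+O(l^3),\qquad g''=-\kappa-\kappa^2as-\frac{\kappa^2}{2}s^2-\left(\frac{11\kappa^2}{24}-\frac{\kappa^3a^2}{6}\right)l^2\,.$$
Hence, for small $l$,
$$\kappa\big(1+g-(a+s)g'\big)+g''=\frac{\kappa^2}{24}l^2+\frac{\kappa^3a^2}{2}s^2+O(l^3)>0\,.\tag{7}$$

For $0\le\theta\le1$, consider the following arc from $x_-$ to $x_+$:
$$P_\theta(s)=(a+s)v+(1+\theta g(s))w\qquad(|s|\le l)\,.$$
The segment $P_0$ lies in the open unit ball, and we claim that $P_1$ does too. Otherwise, for some $\theta\in\,]0,1]$, the maximum of $\|P_\theta\|$ equals $1$. It is attained at some $s\in\,]-l,l[$.

Choose $u^*$ with $\|u^*\|=u^*(P_\theta(s))=1$. Then $u^*(P_\theta'(s))=0$, which gives $u^*(w)=1/K$, where
$$K=1+\theta\big(g(s)-(a+s)g'(s)\big)>0\,.$$
For small $t>0$, the points $P_\theta(s\pm t)$ lie in $B_1$. Their distance is at least $2t$, since $v^*(w)=0$. Evaluating $u^*$ at their midpoint, we find
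$$1+\frac{\theta g''(s)}{2K}t^2+o(t^2)\le1-\Delta(2t)\,.$$
So $\kappa K+\theta g''(s)\le0$. But this number is a convex combination of $\kappa$ and the left-hand side of (7). The claim follows.

Since $g(\pm l)=0$, there is $s_0\in[-l,l]$ with $s_0=ag(s_0)$. Then $P_1(s_0)=(1+g(s_0))m$. Moreover $s_0=\frac12a\kappa l^2+O(l^4)$, so that
$$g(s_0)=\frac\kappa2l^2+\left(\frac{13\kappa^2}{48}-\frac{\kappa^3a^2}{8}\right)l^4+O(l^6)\,.$$
By the claim, for a constant $C$ depending only on $\kappa$,
$$1-\|m\|\ge\frac{g(s_0)}{1+g(s_0)}\ge\frac\kappa2l^2+\left(\frac{\kappa^2}{48}-\frac{\kappa^3}{8}\right)l^4-Cl^6\,.$$
Multiplying $x_\pm$ by factors increasing to $1$, we extend this bound to $x_\pm\in B_1$. It is therefore a lower bound for $\Delta(2l)$. Consequently
$$\frac{\Delta(2l)}{\kappa}+\frac{\Delta(2l)^2}{2}\ge\frac{l^2}{2}+\frac{\kappa}{48}l^4+O(l^6)\,,$$
which proves (6).

**Step 4.** Let $\mathcal F$ be the set of $C^1$ functions $f:B_1\to\mathbf R$ such that $f'$ is $1$-Lipschitzian and $\|f'(0)\|=1+1/\kappa$. For $0<h\le h_0/3$, put $\gamma(h)=c_0h^4/2$.

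*If $f\in\mathcal F$, $x,z\in B_1$, $\|x-z\|>h$ and $f(z)\le f(x)$, then*
$$\inf_{D(x,t)}f\le f(x)-\gamma(h)t\qquad(0<t\le1)\,.\tag{8}$$

Let $p,q\in B_1$ with $0<\ell=\|p-q\|\le h_0$. Their midpoint $m$ satisfies $\|m\|\le1-\Delta(\ell)$ and, by (1), $f(m)\le\frac12(f(p)+f(q))+\ell^2/8$. Apply Step 2 to $f$, with $Y$ a singleton, $\omega(t)=t$ and $s=1-\Delta(\ell)$. The integral in (4) is then the left-hand side of (6) at $\ell$. So there is $M(p,q)\in B_1$ with
$$\|M(p,q)-m\|\le\ell^2,\qquad f(M(p,q))\le\tfrac12(f(p)+f(q))-c_0\ell^4\,.\tag{9}$$
Put also $M(p,p)=p$. Notice that $M(p,q)$ is within $3\ell/4$ of both $p$ and $q$.

An *$h$-chain* is a finite sequence in $B_1$ from $x$ to $z$ whose consecutive terms are at distance at most $h$. Its *height* is the maximum of $f$ on it. By repeatedly inserting the points $M(p,q)$ between consecutive terms, any $h_0$-chain can be turned into an $h$-chain of the same height.

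Let $\sigma$ be the infimum of the heights of $h$-chains. We show that $\sigma=f(x)$. Suppose $\sigma>f(x)$, and take an $h$-chain of height less than $\sigma+c_0h^4$. Put $w_0=x$. As long as possible, let $w_{i+1}$ be the first term after $w_i$ whose distance from $w_i$ exceeds $h$. We obtain $w_0,\dots,w_k$ with
$$h<\|w_i-w_{i-1}\|\le2h,\qquad\|w_k-z\|\le h\,.$$
By (9), the sequence
$$x,\ M(w_0,w_1),\ \dots,\ M(w_{k-1},w_k),\ z$$
is a $3h$-chain of height less than $\sigma$. Refining it to an $h$-chain gives a contradiction.

Hence there is $w\in B_1$ with $h<\|w-x\|\le2h$ and $f(w)<f(x)+c_0h^4$. Define $z_0=M(x,w)$, $z_{n+1}=M(x,z_n)$ and $\ell_n=\|z_n-x\|$. By (9),
$$f(z_n)\le f(x)-2^{-n}\gamma(h),\qquad\ell_n\le\tfrac18\left(\tfrac34\right)^n,\qquad\ell_{n+1}\le\tfrac12\ell_n(1+2\ell_n)\,.$$
Therefore $\ell_n\le2^{-n}\ell_0\exp(2\sum_j\ell_j)\le2^{-n}e/8\le2^{-n-1}$. Choosing $n$ with $2^{-n-1}\le t\le2^{-n}$ proves (8).

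Taking $t=1$ in (8), we also get
$$\mathrm{diam}\{x\in B_1:f(x)<\inf f+\gamma(h)\}\le h\qquad(f\in\mathcal F)\,.\tag{10}$$

**Step 5.** Put
$$c_y=\frac{\kappa}{1+\kappa}\|J'_x(0,y)\|,\qquad c=\inf_Yc_y>0,\qquad\nu=\sup_Y\inf_{B_1}J\,.$$
By $(a_3)$, $J(\cdot,y)/c_y\in\mathcal F$ for every $y$.

*If $Y$ is the convex hull of a finite set, then $\inf G=\nu$.*

In this case $G$ and $\nu$ are finite, and $J$ is $\omega$-admissible with $\omega(t)=\Lambda t$ for some $\Lambda>0$. Suppose that $\inf G\ge\nu+2\eta$ with $\eta>0$. Fix $h\le h_0/3$ with $0<\Lambda h^2\le\eta$, and put $\beta=\min\{\eta/2,c\gamma(h)\}$. We claim that, for all $x\in B_1$, $y\in Y$ and $t\in\,]0,1]$,
$$\inf_{D(x,t)}J(\cdot,y)\le G(x)-\beta t\,.\tag{11}$$
Choose $z\in B_1$ with $J(z,y)\le\nu+\eta\le G(x)-\eta$. If $J(x,y)\le J(z,y)$, then (11) is clear. If $J(z,y)<J(x,y)$ and $\|z-x\|>h$, it follows from (8). Finally, if $\|z-x\|\le h$, then (1) yields
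$$J(x+t(z-x),y)\le(1-t)J(x,y)+tJ(z,y)+\tfrac12\Lambda th^2\le G(x)-\tfrac12\eta t\,.$$
So (11) holds.

Now (3), with radii $t$ and $2t$, gives $\inf G\le G(x)-\beta t+8\Lambda t^2$ for every $x$. Thus $\beta\le8\Lambda t$ for all $t\in\,]0,1]$, which is impossible.

**Step 6.** Let $Y$ be arbitrary. Since $\nu\le\inf G$, we may assume $\nu<+\infty$. For finite non-empty $F\subseteq Y$ and $\varepsilon>0$, set
$$E(F,\varepsilon)=\{x\in B_1:J(x,y)\le\nu+\varepsilon\text{ for all }y\in F\}\,.$$
These sets are closed. By Step 5, applied to $\mathrm{conv}\,F$, they are non-empty, so they form a filter base.

Given $0<h\le h_0/3$, take $\varepsilon=c\gamma(h)/2$ and $y$ with $\inf J(\cdot,y)>\nu-\varepsilon$. By (10), $E(\{y\},\varepsilon)$ has diameter at most $h$. By completeness, the intersection of all the sets $E(F,\varepsilon)$ is a single point $x^*$. Hence $G(x^*)=\nu$, which proves the minimax equality. Since $\{G\le\nu+\varepsilon\}\subseteq E(\{y\},\varepsilon)$, every minimizing sequence for $G$ converges to $x^*$.

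Applying Step 2 to each function $J(\cdot,y)/c_y$, we get
$$\inf_{B_1}J(\cdot,y)\le\nu-\frac c\kappa(1-\|x^*\|)\,.$$
Taking the supremum over $y$ shows that $\|x^*\|=1$.

Lastly, if $J(x_0,\cdot)$ is sup-compact, so is the upper semicontinuous function $y\mapsto\inf_{B_1}J(\cdot,y)$. It therefore attains its supremum $\nu<+\infty$ at some $y^*$. Then $J(x^*,y)\le\nu\le J(x,y^*)$ for all $x,y$. So $x^*$ is a global minimum of $J(\cdot,y^*)$, and by (10) it is the only one. △

**REMARK 1.** - Ricceri's theorem ([11], Theorem 1, which improves [10], Theorem 2.1) is the case where $X$ is a Hilbert space, $L$ is constant, and $J$ is concave in $y$ and sup-compact at some $x_0$. Indeed, $\kappa/(1+\kappa)=1/2$ there, and our hypotheses pass to every non-empty closed convex $T\subseteq Y$.

In [11], the point $x_0$ is allowed to lie in a larger ball $B_\rho$, but the statement must be read with $x_0\in B_r$. To see this, take $X=\mathbf R^2$, $Y=[0,+\infty[$, $J(x,y)=-x_1+y(2-x_2)$ and $x_0=(0,3)$. Then $G\equiv+\infty$ on $B_1$.

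The proof in [11] makes $J$ convex in $x$ by adding $\frac L2\|x\|^2$. Corollary 2.3 of [9] uses a similar device in reflexive spaces, with an auxiliary function having a strongly monotone derivative. It allows continuous quasi-concave dependence on $y$, but assumes sequential weak lower semicontinuity in $x$. Cammaroto and Cubiotti [5] extended results of Ricceri, through a saddle point theorem, to Banach spaces whose norm has suitable convexity and differentiability properties. Theorem 1 requires no differentiability of the norm. By Theorem 2 below, neither the condition $\kappa>0$ nor the constant can be relaxed in any space.

**REMARK 2.** - Several ideas in the proof have earlier sources. Step 1 is the partition of unity argument of Browder [4]. Estimating a duality gap by a lack of convexity goes back to Aubin and Ekeland [1]. The corrected midpoint in (9) comes from the proofs of Polyak's convexity principle ([8]; for Banach spaces, [3] and [12]), and the chain argument is a discrete form of Birkhoff's curve shortening. For global minimality of stationary points on strongly convex subsets of $\mathbf R^n$, see [2]. For the passage from local to global strong convexity of sets in Hilbert spaces, see [13].

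To discuss sharpness and larger radii, fix $r,\delta>0$ and a modulus $\omega$. Denote by $\Gamma(r,\delta,\omega)$ the supremum of the duality gap
$$\inf_{B_r}\sup_YJ-\sup_Y\inf_{B_r}J$$
over all $Y$ and all $\omega$-admissible $J$ with $\inf_Y\|J'_x(0,\cdot)\|\ge\delta$. When $\omega(t)=Lt$, we write $\Gamma(r,\delta,L)$.

**THEOREM 2.** - *In every $X$, including the case $\kappa=0$,
$$\Gamma(r,\delta,L)=0\quad\Longleftrightarrow\quad r\le\frac{\kappa}{1+\kappa}\,\frac\delta L\,.$$
For any larger $r$, a positive gap is produced by a function which is $C^\infty$ in $x$ and affine in $y$, with $Y$ a compact interval.*

PROOF. The implication from right to left is contained in Theorem 1. For the converse, normalize $r=L=1$, so that $\kappa(\delta-1)<1$. Choose $\lambda>\max\{0,\delta-1\}$ with $\kappa\lambda<1$. Then choose $\theta<1$ with $\kappa\lambda<\theta$ and $\beta:=\lambda+\theta-\delta>0$. Put $b=\min\{\frac12,\beta\}$.

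We use a logarithmic cut-off. Fix a smooth $\zeta:\mathbf R\to[0,1]$ equal to $1$ on $]-\infty,-1]$ and to $0$ on $[0,+\infty[$. For $p=(s,t)\in\mathbf R^2$ and $N\ge1$, set
$$\chi(p)=\zeta\left(\frac1N\log\frac{|p|}{b}\right),\qquad\chi(0)=1,\qquad Q(p)=\frac{1-\chi(p)}{2}s^2-\frac{\chi(p)}{2}t^2\,.$$
Since $|p||\nabla\chi|+|p|^2|\nabla^2\chi|=O(1/N)$, the Hessian of $Q$ is $\mathrm{diag}(1-\chi,-\chi)+O(1/N)$, uniformly in $p$. Fix $N$ so large that the sum of the absolute values of its entries never exceeds $1/\theta$.

As $\kappa\lambda<\theta$, for each small $l>0$ there are points $x_\pm=m\pm lv\in B_1$, with $\|v\|=1$, such that $d=1-\|m\|$ satisfies $\lambda d<\theta l^2/2$. Fix $l$ so small that also $l+l^2/\lambda\le be^{-N}$. Choose functionals $u^*,v^*$ of norm one with $u^*(m)=\|m\|$ and $v^*(v)=1$. Put
$$s(x)=u^*(x)-1,\qquad t(x)=v^*(x-m)\,,$$
and define
$$J(x,y)=-\lambda s(x)+\theta Q(s(x),t(x))+y\,t(x),\qquad|y|\le\beta\,.$$
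By the choice of $N$, the derivative $J'_x(\cdot,y)$ is $1$-Lipschitzian. Since $s(0)=-1$, the cut-off vanishes near $x=0$. So $J'_x(0,y)=-(\lambda+\theta)u^*+yv^*$, which has norm at least $\delta$.

On $B_1$ we have $s\le0$, and $|t|\le\beta$ wherever $\chi\ne0$. Therefore
$$G(x)\ge\beta|t|-\tfrac12\chi t^2\ge0\,.$$
On the other hand, $s(x_+)+s(x_-)=-2d$, so $-2d\le s(x_\pm)\le0$. Also $t(x_\pm)=\pm l$. Hence $\chi=1$ at both points and, for every $y$,
$$\inf_{B_1}J(\cdot,y)\le\tfrac12\big(J(x_+,y)+J(x_-,y)\big)=\lambda d-\tfrac12\theta l^2<0\,.$$
Thus the gap is positive. △

In Hilbert spaces, the gap can be computed for all radii.

**THEOREM 3.** - *If $X$ is a Hilbert space, then, for all $r,\delta,L>0$,
$$\Gamma(r,\delta,L)=\frac{(2Lr-\delta)_+^2}{4L}-\frac{(Lr-\delta)_+^2}{2L}\,,$$
and the supremum defining $\Gamma$ is attained.*

PROOF. Apply (2) with $C=B_r$, and then (4) with $x=\bar\mu$ and $s=\|\bar\mu\|$. In any Banach space and for any modulus, this gives
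$$\Gamma(r,\delta,\omega)\le\sup_\mu\left(V(\mu)-\int_{\|\bar\mu\|}^r(\delta-\omega(t))_+\,dt\right).\tag{12}$$
In the present case,
$$V(\mu)=\frac L2\left(\int\|x\|^2\,d\mu-\|\bar\mu\|^2\right)\le\int_{\|\bar\mu\|}^rLt\,dt\,.$$
Hence
$$\Gamma(r,\delta,L)\le\int_0^r\big(Lt-(\delta-Lt)_+\big)_+\,dt=\int_0^r\big((2Lt-\delta)_+-(Lt-\delta)_+\big)\,dt\,,$$
and the last integral is the stated value.

For the opposite inequality, let $x_1,x_2$ be the coordinates of $x$ along two orthonormal vectors. Take
$$J(x,y)=-\delta x_1+\frac L2(x_1^2-x_2^2)+yx_2,\qquad|y|\le\frac{Lr}{2}\,.$$
This function is admissible and $\|J'_x(0,y)\|\ge\delta$. We have $G(x)=-\delta x_1+\frac L2x_1^2+\frac L2|x_2|(r-|x_2|)$, so
$$\inf_{B_r}G=-\int_0^r(\delta-Lt)_+\,dt\,.$$
Choosing $x_2=\pm\sqrt{r^2-x_1^2}$, with the sign that makes $yx_2\le0$, we get
$$\inf_{B_r}J(\cdot,y)\le\min_{0\le x_1\le r}\left(-\delta x_1+Lx_1^2-\frac{Lr^2}{2}\right)=-\int_0^r\big(Lt+(\delta-2Lt)_+\big)\,dt\,.$$
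Since $Lt+(\delta-2Lt)_+-(\delta-Lt)_+=(2Lt-\delta)_+-(Lt-\delta)_+$, the gap of $J$ reaches the upper bound. △

For general $X$ and $\omega$ we do not have an exact formula. We do have two-sided estimates whose constants are absolute.

**THEOREM 4.** - *Let $X$ and the modulus $\omega$ be arbitrary, and let $\omega(2r)\le\delta/2$. Put
$$\Theta(A)=\sup_{0\le\varepsilon\le2}\big(\Omega(r\varepsilon)-Ar\Delta(\varepsilon)\big)\,.$$
Then
$$\tfrac18\,\Theta(16\delta)\le\Gamma(r,\delta,\omega)\le4\,\Theta(\delta/4)\,.$$*

PROOF. The function $\omega$ is subadditive, so $\Omega(2t)\le4\Omega(t)$.

Given $\mu$, put $s=\|\bar\mu\|$. Choose $u\in S_r$ with $\bar\mu=(s/r)u$, and $u^*$ of norm one with $u^*(u)=r$. For $x\in B_r$, set $\varepsilon_x=\|x-u\|/r$. Evaluating $u^*$ at $(x+u)/2$ gives $r-u^*(x)\ge2r\Delta(\varepsilon_x)$. Thus
$$\int_s^r(\delta-\omega)_+\ge\frac\delta2(r-s)\ge\delta r\int\Delta(\varepsilon_x)\,d\mu\,.$$
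By the convexity of $\Omega$ and Jensen's inequality,
$$V(\mu)\le\frac12\int\Omega(2\|x-u\|)\,d\mu+\frac12\Omega(2\|\bar\mu-u\|)\le4\int\Omega(r\varepsilon_x)\,d\mu\,.$$
The upper estimate now follows from (12).

For the lower one, fix $\varepsilon\in\,]0,2]$ and points $x_\pm=m\pm\frac12r\varepsilon v\in B_r$, with $\|v\|=1$. Choose $u^*,v^*$ of norm one with $u^*(m)=\|m\|$ and $v^*(v)=1$. Put $t(x)=v^*(x-m)$ and
$$J(x,y)=-2\delta u^*(x)-\tfrac12\Omega(|t(x)|)+y\,t(x),\qquad|y|\le\delta/2\,.$$
The function $t\mapsto\frac12\mathrm{sgn}(t)\,\omega(|t|)$ has modulus of continuity at most $\omega$, so $J$ is $\omega$-admissible. Moreover $\|J'_x(0,y)\|\ge2\delta-\delta/4-\delta/2\ge\delta$.

Since $\Omega(|t|)\le\delta|t|/2$ for $|t|\le2r$, we have $G\ge-2\delta r$ on $B_r$. Averaging over $x_\pm$ gives, for every $y$,
$$\inf_{B_r}J(\cdot,y)\le-2\delta\|m\|-\tfrac12\Omega(r\varepsilon/2)\le-2\delta\|m\|-\tfrac18\Omega(r\varepsilon)\,.$$
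The gap is thus at least $\frac18\Omega(r\varepsilon)-2\delta(r-\|m\|)$. It remains to take the supremum over $x_\pm$ and $\varepsilon$. △

**REMARK 3.** - Let $X=L^p[0,1]$, $1<p<\infty$, and $q=\max\{p,2\}$. Let $\omega(t)=t^\alpha$, where $0<\alpha\le1$ and $1+\alpha<q$. By Theorem 4, for fixed $\delta$ and $r\to0^+$, the quantity $\Gamma(r,\delta,\omega)$ lies between two positive multiples of
$$r^{\frac{(1+\alpha)(q-1)}{q-1-\alpha}}\,.$$
For Hölder continuous derivatives in $L^2$, this is $r^{(1+\alpha)/(1-\alpha)}$.

Theorems 1 and 4 together identify all the pairs $(X,\omega)$ for which the minimax equality holds on small balls.

**THEOREM 5.** - *Let $\delta>0$ and let $\omega$ be a modulus. The two conditions below are equivalent:*

*$(i)$ $\Gamma(r,\delta,\omega)=0$ for all sufficiently small $r>0$;*

*$(ii)$ $\kappa>0$ and $\sup_{t>0}\omega(t)/t<+\infty$.*

PROOF. Theorem 1 shows that $(ii)$ implies $(i)$. Conversely, assume $(i)$ and fix $r$ with $\omega(2r)\le\delta/2$ and $\Gamma(r,\delta,\omega)=0$. By the concavity of $\omega$ and Theorem 4, for $0<\varepsilon\le2$,
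$$\tfrac14r\,\omega(2r)\,\varepsilon^2\le\tfrac12r\varepsilon\,\omega(r\varepsilon)\le\Omega(r\varepsilon)\le16\delta r\Delta(\varepsilon)\le4\delta r\varepsilon^2\,.$$
Since $\omega(2r)>0$, it follows that $\kappa>0$. It also follows that the non-increasing function $\omega(t)/t$ is bounded near $0$, and hence on $]0,+\infty[$. △

&nbsp;
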